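\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{Birkhoff Relaxation via Walk Counts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Birkhoff relaxation of graph alignment on the Gaussian Wigner model with noise level $\sigma$. Let $X^\star$ solve the relaxation and let $\Pi^\star$ solve the underlying quadratic assignment problem. Varma, Waldspurger and Massouli\'e proved that $\|X^\star-\Pi^\star\|_F^2$ is $\Omega(n)$ for $\sigma\ge n^{-1/2+\epsilon}$, and at most $10n^{1-\epsilon/32}$ for $\sigma\le n^{-1-\epsilon}$. We give a short proof of this theorem. Each vertex is labelled by a constant number of weighted walk counts. A doubly stochastic matrix that nearly commutes with the adjacency matrix can put little mass on pairs of vertices with distant labels, and a Gaussian density bound shows that no two labels are close. The proof needs no dual certificate, eigenvector estimate or eigenvalue spacing bound. It gives the upper bound for all $\sigma\le n^{-1/2-\epsilon}$, and so also recovers the sharp exponent $1/2$ obtained in 2026 by Massouli\'e, Varma, Vassaux and Waldspurger.
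\end{abstract}

\section{Introduction}
Let $A$ and $B$ be the weighted adjacency matrices of two undirected graphs on $[n]$. \emph{Graph alignment} asks for the relabelling of one graph that brings it closest to the other. This is the quadratic assignment problem (QAP)
\begin{align}
\Pi^\star\in\arg\min_{X\in\calP_n}\|AX-XB\|_F^2 \label{eq:qap}
\end{align}
over the set $\calP_n$ of permutation matrices. The problem is NP-hard. The \emph{Birkhoff relaxation} makes it convex by enlarging $\calP_n$ to the set $\calB_n$ of non-negative matrices whose rows and columns sum to one:
\begin{align}
X^\star\in\arg\min_{X\in\calB_n}\|AX-XB\|_F^2. \label{eq:birkhoff}
\end{align}
Varma, Waldspurger and Massouli\'e \cite{VWM} showed that, for correlated Gaussian inputs, $X^\star$ is close to $\Pi^\star$ at low noise and far from it at higher noise. Our purpose is to give a simpler proof of their theorem.

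Throughout, $\one$ is the all-ones vector, $J=\one\one^T$, and $\langle M,N\rangle=\Tr(M^TN)$. We write $\|\cdot\|_2$ for the Euclidean norm of a vector and for the operator norm of a matrix. The abbreviation w.h.p.\ means with probability $1-o(1)$ as $n\to\infty$.

\subsection{Gaussian Wigner Model}
A GOE matrix is a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent centered Gaussians, of variance $2/n$ on the diagonal and $1/n$ above it. In the Gaussian Wigner model, $A$ and $Z$ are independent GOE matrices, $P\in\calP_n$ is a hidden permutation, and one observes $A$ and $B=P^T(A+\sigma Z)P$. As in \cite{VWM}, the noise level $\sigma\in[0,1]$ may depend on $n$.

We use three textbook facts about a GOE matrix $A$.
\begin{itemize}
\item[(F1)] For every fixed orthogonal matrix $O$, the matrix $OAO^T$ has the same law as $A$ \cite[Section 2.5]{AGZ}.
\item[(F2)] For every fixed $k$, $\Tr(A^k)/n\to\bbE[\xi^k]$ in probability, where $\xi$ has density $\sqrt{4-x^2}/(2\pi)$ on $[-2,2]$. This is Wigner's theorem \cite[Lemmas 2.1.6 and 2.1.7]{AGZ}.
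\item[(F3)] $\|A\|_2\le3$ w.h.p.\ \cite[Theorem 2.1.22, applied to $\pm A$]{AGZ}.
\end{itemize}

\subsection{Main Contributions}
The difficult half of the theorem of \cite{VWM} is the upper bound on $\|X^\star-\Pi^\star\|_F$. It amounts to showing that a matrix $X\in\calB_n$ with $AX\approx XA$ is close to $I$. The existing proofs invert the map $X\mapsto AX-XA$ in the eigenbasis of $A$. They therefore divide by differences of eigenvalues, and must control both these denominators and the eigenvectors.

We avoid the inversion by applying $X$ to the vectors $A\one,\dots,A^d\one$, for a constant $d$. The argument then consists of a three-line deterministic inequality (Lemma~\ref{lem:energy}) and a small-ball bound for one Gaussian vector in $\bbR^d$ (Lemma~\ref{lem:sep}). It covers $\sigma\le n^{-1/2-\epsilon}$, where \cite{VWM} requires $\sigma\le n^{-1-\epsilon}$.

For the lower bound we keep the two ideas of \cite{VWM}, which are to compare $X^\star$ with $J/n$ and to bound the entries of $AZ$. Our contribution to that half is only to shorten the computation to a single linear identity.

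\subsection{Related Work}
The closest works are \cite{VWM} and its sequel by Massouli\'e, Varma, Vassaux and Waldspurger \cite{MVVW}. Let $\lambda_i$ and $u_i$ be the ordered eigenvalues and the eigenvectors of $A$. The proof in \cite{VWM} builds an approximate dual certificate. To analyze it, the authors count the small overlaps $\langle u_i,\one\rangle$ and bound a regularized sum of $(\lambda_i-\lambda_j)^{-2}$ using the gap estimates of Nguyen, Tao and Vu \cite{NTV}.

The sequel proves $\|X^\star-\Pi^\star\|_F^2=O(\sigma n^{3/2}\log^4n)$ for $\sigma=o(n^{-1/2}/\log^4n)$. It presents a primal and a dual argument, which rest on the same two lemmas. The first estimates every entry of the projection of $J$ onto the span of the matrices $u_iu_j^T$ with $|i-j|<\kappa n/\log^4n$, for a constant $\kappa$. The second bounds the eigenvalue gaps outside this band. Our proof needs neither lemma; see Table~\ref{tab:comparison}. The result of \cite{MVVW} remains finer than ours: it loses a logarithmic factor where we lose an arbitrarily small power of $n$, and it also treats larger feasible sets.

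\begin{table}[h]
\centering
\small
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Paper}&\textbf{Method}&\textbf{Main estimates}&\textbf{Range of $\sigma$}\\
\hline
\cite{VWM}&Dual certificate&Small gaps, eigenvector overlaps&$\le n^{-1-\epsilon}$\\
\cite{MVVW}&Band projection of $J$&Mesoscopic gaps, entries of the projection&$o(n^{-1/2}/\log^4n)$\\
This paper&Walk counts&Gaussian density in fixed dimension&$\le n^{-1/2-\epsilon}$\\
\hline
\end{tabular}
\caption{Proofs that $\|X^\star-\Pi^\star\|_F^2=o(n)$ in the Gaussian Wigner model.}
\label{tab:comparison}
\end{table}

Our ingredients have earlier sources. That an exact solution of $AX=XB$ with unit row and column sums preserves walk counts is familiar from fractional isomorphism and the theory of walk matrices \cite{RSU,Godsil,DGR}. Aflalo, Bronstein and Kimmel \cite{ABK} use a spectral form of this fact to analyze convex relaxations, with a noise tolerance that depends on the smallest eigenvalue gap. B\"oker \cite{Boker} controls differences of total walk counts by the operator norm of $AX-XB$, in the same spirit as Lemma~\ref{lem:energy}. That lemma also uses the standard formula for the Dirichlet form of a Markov chain. Distinguishing the vertices of a random graph by signatures goes back at least to \cite{BES}, and is combined with small-ball estimates in \cite{DMWX}. Finally, moving a random rotation from a subspace to a test vector is a device from proofs of the Johnson--Lindenstrauss lemma \cite{DG}.

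\section{Main Result}
\begin{theorem}\label{thm:main}
Fix $\epsilon>0$ and draw $(A,B)$ from the Gaussian Wigner model with $\sigma\le1$. W.h.p., $\Pi^\star=P$ is the only solution of \eqref{eq:qap}, and every solution $X^\star$ of \eqref{eq:birkhoff} satisfies the following.
\begin{itemize}
\item \textbf{Well-Separation:} If $\sigma\ge n^{-1/2+\epsilon}$, then $\|X^\star-\Pi^\star\|_F^2\ge n/400$.
\item \textbf{Small-Perturbation:} $\|X^\star-\Pi^\star\|_F^2\le\sigma n^{3/2+\epsilon/2}$. In particular, if $\sigma\le n^{-1/2-\epsilon}$, then $\|X^\star-\Pi^\star\|_F^2\le n^{1-\epsilon/2}$.
\end{itemize}
\end{theorem}
Since $n^{-1-\epsilon}\le n^{-1/2-\epsilon}$ and $n^{1-\epsilon/2}\le10n^{1-\epsilon/32}$, this contains \cite[Theorem 1]{VWM} for every $\epsilon>0$. Guarantees for rounding follow as they do in that paper; see Appendix~\ref{app:rounding}.

\begin{corollary}\label{cor:rounding}
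Round $X^\star$ either by selecting a largest entry in each row, or by maximizing $\langle X^\star,\Pi\rangle$ over $\Pi\in\calP_n$. If $\sigma\le n^{-1/2-\epsilon}$, then w.h.p.\ either rule mismatches at most $4n^{1-\epsilon/2}$ vertices.
\end{corollary}

To see where the exponent $1/2$ comes from, take $P=I$ and place vertex $i$ at the point
\begin{align}
s_i=\big((A\one)_i,(A^2\one)_i,\dots,(A^d\one)_i\big)\in\bbR^d. \label{eq:labels}
\end{align}
The $k$-th coordinate is the total weight of the walks of length $k$ that start at $i$. View $X^\star$ as a transport plan from this point cloud to itself. Its quadratic cost turns out to be $O(\sigma\sqrt n)$ per vertex. On the other hand, $n$ random points in $\bbR^d$ should be at mutual distances at least $n^{-O(1/d)}$. So the fraction of the mass that moves at all is at most $\sigma n^{1/2+O(1/d)}$, and we are free to take $d$ large.

\section{Proof of Theorem~\ref{thm:main}}
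The map $X\mapsto XP^T$ is an isometry that preserves $\calP_n$ and $\calB_n$, and
\[
(AX-XB)P^T=A(XP^T)-(XP^T)(A+\sigma Z).
\]
We may therefore take $P=I$, so that $B=A+\sigma Z$. W.h.p., $I$ is then the only solution of \eqref{eq:qap}. This standard fact is quoted in \cite{VWM} from \cite{Ganassali,WXY}; for completeness, Appendix~\ref{app:qap} gives the union bound that proves it. We also work on the event
\begin{align}
\|A\|_2\le3,\qquad\|Z\|_2\le3,\qquad n/2\le\|Z\|_F^2\le9n. \label{eq:event}
\end{align}
It holds w.h.p.\ by (F3) and Chebyshev's inequality, since $\|Z\|_F^2$ has mean $n+1$ and variance $4(n+1)/n$.

\subsection{Part I: Well-Separation}
\begin{proof}[Proof of Theorem~\ref{thm:main} (Part I)]
Take the inner product of $AX^\star-X^\star B=AX^\star-X^\star A-\sigma X^\star Z$ with $Z$ and rearrange:
\begin{align}
\sigma\|Z\|_F^2=\langle X^\star,AZ-ZA\rangle-\langle AX^\star-X^\star B,Z\rangle+\sigma\langle I-X^\star,Z^2\rangle. \label{eq:identity}
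\end{align}
We bound the three terms on the right in absolute value.

Given $A$ with $\|A\|_2\le3$, each entry $(AZ)_{ij}=\sum_kA_{ik}Z_{kj}$ is a centered Gaussian of variance at most $18/n$. Its modulus exceeds $9\sqrt{(\log n)/n}$ with probability at most $2n^{-9/4}$. So w.h.p.\ no entry of $AZ$, or of its transpose $ZA$, exceeds this level. The entries of $X^\star$ are non-negative and sum to $n$, so the first term is at most $18\sqrt{n\log n}$.

The matrix $J/n$ is feasible and has Frobenius norm one. Hence $\|AX^\star-X^\star B\|_F\le\|A\|_2+\|B\|_2\le9$, and the second term is at most $27\sqrt n$. The third is at most $9\sigma\sqrt n\,\|I-X^\star\|_F$, because $\|Z^2\|_F\le9\sqrt n$.

Dividing \eqref{eq:identity} by $\sigma\ge n^{-1/2+\epsilon}$ now gives $n/2\le o(n)+9\sqrt n\,\|I-X^\star\|_F$. Thus $\|I-X^\star\|_F\ge\sqrt n/20$ for large $n$.
\end{proof}

\subsection{Part II: Small-Perturbation}
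The first lemma bounds the transport cost, one coordinate at a time.

\begin{lemma}\label{lem:energy}
Let $A\in\bbR^{n\times n}$, $k\ge1$ and $w=A^k\one$. Every $X\in\calB_n$ satisfies
\[
\sum_{i,j}X_{ij}(w_i-w_j)^2\le2kn\,\|A\|_2^{2k-1}\,\|AX-XA\|_2.
\]
\end{lemma}
\begin{proof}
The rows and columns of $X$ sum to one, so the left side equals $2w^T(w-Xw)$. Since $X\one=\one$,
\[
w-Xw=(A^kX-XA^k)\one=\sum_{l=0}^{k-1}A^l(AX-XA)A^{k-1-l}\one.
\]
Now apply the Cauchy--Schwarz inequality, with $\|\one\|_2=\sqrt n$ and $\|w\|_2\le\|A\|_2^k\sqrt n$.
\end{proof}

The second lemma, proved in Section~\ref{sec:sep}, says that no two vertices have close labels.

\begin{lemma}\label{lem:sep}
Fix $d\ge1$ and let $A$ be a GOE matrix. W.h.p., the points \eqref{eq:labels} satisfy $\|s_i-s_j\|_2\ge n^{-3/d}$ for all $i\ne j$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main} (Part II)]
Fix an integer $d>12/\epsilon$. For $X\in\calB_n$, the entries of $X-I$ lie in $[-1,1]$ and their moduli sum to $2\sum_{i\ne j}X_{ij}$. Apply Lemma~\ref{lem:sep}, and then Lemma~\ref{lem:energy} for $k=1,\dots,d$. W.h.p., for all $X\in\calB_n$ simultaneously,
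\begin{align}
\|X-I\|_F^2\le2\sum_{i\ne j}X_{ij}\le2n^{6/d}\sum_{i,j}X_{ij}\|s_i-s_j\|_2^2\le C_d\,n^{1+6/d}\,\|AX-XA\|_2, \label{eq:stability}
\end{align}
where $C_d=4\sum_{k=1}^dk\,3^{2k-1}$. Since $I$ is feasible, $\|AX^\star-X^\star B\|_F\le\sigma\|Z\|_F$. Together with $\|X^\star\|_F\le\sqrt n$ and \eqref{eq:event}, this gives
\[
\|AX^\star-X^\star A\|_2\le\|AX^\star-X^\star B\|_F+\sigma\|X^\star\|_F\|Z\|_2\le6\sigma\sqrt n.
\]
Hence $\|X^\star-I\|_F^2\le6C_d\,\sigma n^{3/2+6/d}\le\sigma n^{3/2+\epsilon/2}$ for large $n$.
\end{proof}

\begin{remark}[Operator Norm Objective]
Inequality \eqref{eq:stability} involves only the operator norm of $AX-XA$. Suppose that $X'$ minimizes $\|AX-XB\|_2$ over $\calB_n$. Comparing with $I$ and using $\|X'\|_2\le1$ gives $\|AX'-X'A\|_2\le6\sigma$. So w.h.p.\ $\|X'-\Pi^\star\|_F^2\le\sigma n^{1+\epsilon/2}$, which is $o(n)$ for all $\sigma\le n^{-\epsilon}$. The transition at $n^{-1/2}$ therefore depends on the choice of the Frobenius norm in \eqref{eq:birkhoff}.
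\end{remark}

\section{Proof of Lemma~\ref{lem:sep}}\label{sec:sep}
\begin{proof}[Proof of Lemma~\ref{lem:sep}]
Let $W$ be the $n\times d$ matrix with columns $A\one,\dots,A^d\one$, so that $s_i-s_j=W^T(e_i-e_j)$. Let $Q=I-J/n$ be the orthogonal projection onto $\one^\perp$. The empirical covariance matrix of the points $s_i$ is
\[
\Sigma=\tfrac1nW^TQW,\qquad\text{that is,}\qquad\Sigma_{kl}=m_{k+l}-m_km_l\quad\text{with }m_k=\tfrac1n\one^TA^k\one.
\]

\emph{Step 1: $\Sigma$ is non-degenerate.} Let $h\sim N(0,I/n)$ be independent of $A$. By (F1), $m_k$ has the law of $h^TA^kh/\|h\|_2^2$. Given $A$, the numerator has mean $\Tr(A^k)/n$ and variance $2\Tr(A^{2k})/n^2$. The denominator tends to one in probability. So (F2) gives $m_k\to\bbE[\xi^k]$ in probability, and $\Sigma$ converges in probability to the covariance matrix of $(\xi,\dots,\xi^d)$. The limit is positive definite, because a non-constant polynomial in $\xi$ has positive variance. Hence, for some $c=c(d)>0$, the event $G=\{\det\Sigma\ge c\}$ holds w.h.p.

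\emph{Step 2: a small-ball bound.} Set $r=n^{-3/d}$. For a non-zero $z\in\one^\perp$, consider
\[
p=\bbP\big(G\text{ and }\|W^Tz\|_2\le r\|z\|_2\big).
\]
If $O$ is orthogonal and $O\one=\one$, then replacing $A$ by $OAO^T$ replaces $W$ by $OW$ and leaves $\Sigma$ unchanged. Such matrices $O$ act transitively on the unit sphere of $\one^\perp$. By (F1), $p$ does not depend on $z$.

We may thus compute $p$ using the random vector $z=Qh$, which is independent of $A$. Given $A$, the vector $W^TQh$ has law $N(0,\Sigma)$. On $G$, its density is at most $c^{-1/2}$. A ball of radius $2r$ in $\bbR^d$ has volume at most $(4r)^d$, and $\|Qh\|_2\le\|h\|_2$. Therefore
\[
p\le\bbP\big(G\text{ and }\|W^TQh\|_2\le2r\big)+\bbP\big(\|h\|_2>2\big)\le c^{-1/2}(4r)^d+2^{n/2}e^{-n}=O(n^{-3}).
\]
Here the last probability was bounded by Markov's inequality and $\bbE[e^{n\|h\|_2^2/4}]=2^{n/2}$.

Finally, take $z=e_i-e_j$ and sum over $i\ne j$. The probability that some pair has $\|s_i-s_j\|_2\le r$ is at most $\bbP(G^c)+n^2p=o(1)$.
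\end{proof}

\section{Conclusion and Future Work}
We proved the theorem of \cite{VWM}, with the sharp exponent of \cite{MVVW}, from orthogonal invariance, Wigner's theorem and a bound on the operator norm. The main point is that a constant number of walk counts already separates all the vertices.

Two questions are left open here. First, \eqref{eq:stability} holds for any matrix $A$ with $\|A\|_2\le3$ that satisfies the conclusion of Lemma~\ref{lem:sep}. A proof of that lemma without orthogonal invariance would extend the upper bound to other Wigner matrices. Second, keeping $d$ fixed costs a small power of $n$. The present argument therefore does not decide whether $\sigma=o(n^{-1/2})$ alone implies $\|X^\star-\Pi^\star\|_F^2=o(n)$, as suggested in \cite{VWM}.

\begin{thebibliography}{99}
\bibitem{ABK} Y.~Aflalo, A.~Bronstein and R.~Kimmel. On convex relaxation of graph isomorphism. \emph{Proc.\ Natl.\ Acad.\ Sci.\ USA}, 112(10):2942--2947, 2015.
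\bibitem{AGZ} G.~W.~Anderson, A.~Guionnet and O.~Zeitouni. \emph{An Introduction to Random Matrices}. Cambridge University Press, 2010.
\bibitem{BES} L.~Babai, P.~Erd\H{o}s and S.~M.~Selkow. Random graph isomorphism. \emph{SIAM J.\ Comput.}, 9(3):628--635, 1980.
\bibitem{Boker} J.~B\"oker. Graph similarity and homomorphism densities. \emph{ICALP}, 2021. arXiv:2104.14213.
\bibitem{DG} S.~Dasgupta and A.~Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. \emph{Random Structures Algorithms}, 22(1):60--65, 2003.
\bibitem{DGR} H.~Dell, M.~Grohe and G.~Rattan. Lov\'asz meets Weisfeiler and Leman. \emph{ICALP}, 2018. arXiv:1802.08876.
\bibitem{DMWX} J.~Ding, Z.~Ma, Y.~Wu and J.~Xu. Efficient random graph matching via degree profiles. \emph{Probab.\ Theory Related Fields}, 179:29--115, 2021.
\bibitem{Ganassali} L.~Ganassali. Sharp threshold for alignment of graph databases with Gaussian weights. \emph{Mathematical and Scientific Machine Learning}, PMLR 145, 2022.
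\bibitem{Godsil} C.~Godsil. Controllable subsets in graphs. \emph{Ann.\ Comb.}, 16:733--744, 2012.
\bibitem{MVVW} L.~Massouli\'e, S.~M.~Varma, L.~Vassaux and I.~Waldspurger. Phase transition in convex relaxations for graph alignment. \emph{COLT}, PMLR 336:4999--5020, 2026. arXiv:2606.15581.
\bibitem{NTV} H.~Nguyen, T.~Tao and V.~Vu. Random matrices: tail bounds for gaps between eigenvalues. \emph{Probab.\ Theory Related Fields}, 167:777--816, 2017.
\bibitem{RSU} M.~V.~Ramana, E.~R.~Scheinerman and D.~Ullman. Fractional isomorphism of graphs. \emph{Discrete Math.}, 132:247--265, 1994.
\bibitem{VWM} S.~M.~Varma, I.~Waldspurger and L.~Massouli\'e. Graph alignment via Birkhoff relaxation. \emph{NeurIPS}, 2025. arXiv:2503.05323.
\bibitem{WXY} Y.~Wu, J.~Xu and S.~H.~Yu. Settling the sharp reconstruction thresholds of random graph matching. \emph{IEEE Trans.\ Inform.\ Theory}, 68(8):5391--5417, 2022.
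\end{thebibliography}

\appendix
\section{Rounding Procedures}\label{app:rounding}
\begin{proof}[Proof of Corollary~\ref{cor:rounding}]
Take $P=I$. If the first rule errs in row $i$, then $X^\star_{ii}\le1/2$. So this rule makes at most $4\|X^\star-I\|_F^2$ errors. The second rule returns a permutation matrix $\hat\Pi$ nearest to $X^\star$ in Frobenius norm, whence $\|\hat\Pi-I\|_F\le2\|X^\star-I\|_F$. It makes $\frac12\|\hat\Pi-I\|_F^2\le2\|X^\star-I\|_F^2$ errors. Theorem~\ref{thm:main} gives the claim in both cases.
\end{proof}

\section{The Solution of the QAP}\label{app:qap}
We check that, for $B=A+\sigma Z$ and $\sigma\le1$, w.h.p.\ $I$ is the only solution of \eqref{eq:qap}. The argument is a crude form of the first moment method of \cite{Ganassali,WXY}.

Fix $\Pi\in\calP_n$ that moves exactly $k\ge2$ vertices, and let $D=\Pi^TA\Pi-A$. Then $\|A\Pi-\Pi B\|_F=\|D-\sigma Z\|_F$. So $\Pi$ does at least as well as $I$ exactly when
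\[
Y:=2\sigma\langle D,Z\rangle-\|D\|_F^2\ge0.
\]
Given $A$, we have $\langle D,Z\rangle\sim N(0,2\|D\|_F^2/n)$. Hence
\[
\bbP(Y\ge0)\le\bbE\big[e^{nY/8}\big]=\bbE\big[e^{(\sigma^2-2)n\|D\|_F^2/16}\big]\le\bbE\big[e^{-n\|D\|_F^2/16}\big].
\]

Write $D_{ij}=A_{\tau(i)\tau(j)}-A_{ij}$, where the permutation $\tau$ moves $k$ vertices. It moves the unordered pair $\{i,j\}$ whenever $\tau(i)\ne i$ and $j\notin\{i,\tau(i)\}$, so it moves at least $k(n-2)/2$ pairs. A cycle of length $\ell\ge2$ in its action on pairs contains $\lfloor\ell/2\rfloor\ge\ell/3$ disjoint sets of the form $\{e,\tau(e)\}$. Thus $D$ has $m\ge k(n-2)/6$ independent $N(0,2/n)$ entries above the diagonal. By symmetry of $D$, the quantity $n\|D\|_F^2/4$ is at least a $\chi^2_m$ variable, and
\[
\bbP(Y\ge0)\le\bbE\big[e^{-\chi^2_m/4}\big]=(2/3)^{m/2}\le(2/3)^{k(n-2)/12}.
\]
At most $n^k$ permutations move exactly $k$ vertices. The total failure probability is therefore at most $\sum_{k\ge2}\big(n(2/3)^{(n-2)/12}\big)^k=o(1)$. \qed

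\end{document}
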